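# Condensation and spurious cycles in Gaussian Maximum Entropy time series with several long lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the phase transition of the Spherical Model can be seen in a time series. We consider the infinitely long Maximum Entropy series with unit variance and fixed autocorrelations $\rho_1,\dots,\rho_d\in(-1,1)$ at $d$ long lags that obey no short integer relation. For $d\ge3$ and strong enough correlations, a fraction $m>0$ of the variance condenses, and we determine where it goes. Suppose that no $|\rho_j|$ equals $m$, and that the lags are drawn uniformly from $\{1,\dots,N\}$, those with $|\rho_j|>m$ having no common factor. We prove that, as $N\to\infty$, the condensate forms exactly $k+1$ spectral lines, where $k$ is the number of constraints with $|\rho_j|<m$. Each line stays coherent for a time of order $N^2$, and all but at most one have an asymptotically uniform frequency. The lines are spurious: the same constraints are met by a moving average with memory of order $N$. For three positive autocorrelations with $m>0$ and deterministic coprime lags, we also find a second transition when the shortest relation has length of order $\ln N$.

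## I. Introduction

The Maximum Entropy principle [1] turns a list of measurements into a model of Statistical Mechanics. The couplings of the model are found by solving an inverse problem [2], so the data play the role of control parameters. For time series, constraints on the first few autocorrelations give Burg's autoregressive spectrum [3], and the construction extends to non-consecutive lags [4].

Marcaccioli and Livan [5] identified the ensemble constrained at lag one with the Spherical Model of Berlin and Kac [6], and used it for forecasting. They noted that other lags can be handled in the same way. The Spherical Model, however, is best known for a phase transition that requires three dimensions, while time has only one. Can the correspondence reach this transition, and what would an ordered time series look like?

The first half of the question has a simple answer. Constraints at $d$ unrelated lags wind the time axis into a lattice that is locally $d$-dimensional. The limiting problem is Maximum Entropy on a $d$-dimensional torus, where the optimal spectrum is known to acquire a singular part for $d\ge3$ [7–9]. This limit does not answer the second half, because it forgets the frequency axis. It says nothing about how many peaks the spectrum of the series has, where they lie, or how narrow they are.

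In the present work we determine these three things for random long lags, under the assumptions given in the abstract. As an example, difference white noise at three random coprime lags of order $N$, so that its autocorrelation at each of them is $-1/2$. The result has no memory beyond $3N$ steps. The ensemble fitted to those three numbers puts 24% of its variance into one cycle that lasts for order $N^2$ steps. With probability tending to $6/7$, the frequency of the cycle is neither $0$ nor $\pi$, and it is then asymptotically uniform. Each further random lag at which we report, correctly, that the autocorrelation vanishes creates one more line. Spurious peaks caused by estimation from short records are familiar [10], but these arise from exact data.

The closest earlier results concern the direct problem. The Spherical Model has been solved with antiperiodic boundary conditions [11] and on cylinders, where the correlation length of the ordered phase is proportional to the cross-section [12]. The ideal Bose gas has a second critical density in exponentially anisotropic boxes [13,14], and our Theorem 2 is an arithmetic counterpart of that effect. Our main result, Theorem 3, relies on a mechanism specific to the inverse problem: the multipliers tune themselves until several modes are degenerate. To handle random lags we use Marklof's method for Frobenius numbers [15], which has been applied to circulant graphs in [16] and extended to finite-index subgroups in [17].

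We first introduce the ensemble and its condensation threshold (Section II). We then treat three positive autocorrelations (Section III), and finally arbitrary signs and any number of lags (Section IV).

## II. Maximum Entropy framework for several lags

Consider a centred series $x_1,\dots,x_T$ with periodic boundary conditions. We constrain its variance to be $1$ and its autocorrelation at lag $\tau_j$ to be $\rho_j$, for $j=1,\dots,d$. The ensemble has density proportional to $e^{-H}$, with

$$H=\frac12\sum_{t=1}^T\Big[\lambda_0x_t^2-\sum_{j=1}^d\lambda_jx_tx_{t+\tau_j}\Big].$$

As in [5], we diagonalize this circulant form and send $T\to\infty$ before any other limit. We obtain the stationary Gaussian process with spectrum and autocorrelation

$$f=\frac1Q,\qquad Q(\omega)=\lambda_0-\sum_j\lambda_j\cos\tau_j\omega>0,\qquad C(t)=\int_{-\pi}^{\pi}f(\omega)\cos(t\omega)\,\frac{d\omega}{2\pi}.$$

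The inverse problem is

$$C(0)=1,\qquad C(\tau_j)=\rho_j\quad(j=1,\dots,d).\tag{1}$$

The *mass* of a set of frequencies is its measure under $f\,d\omega/2\pi$.

We keep $\rho\in(-1,1)^d$ fixed and let the lag vector $\tau$ vary. A *relation* is a nonzero $n\in\mathbb Z^d$ with $n\cdot\tau=0$. A sequence of lag vectors is *non-resonant* if the length of its shortest relation tends to infinity. Testing on characters shows that the curve $\omega\mapsto\omega\tau$ then equidistributes in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We write $dp$ for the uniform probability on $\mathbb T^d$, and $S_\tau$ for the image of $f\,d\omega/2\pi$ under this curve.

The next statement transfers the known picture on the torus [6–9] to time series.

**Proposition 1.** *Along a non-resonant sequence the following hold.*

*(i) Eventually Eq. (1) has a unique solution. It converges to the coefficients of a function $P(p)=\lambda_0^*-\sum_j\lambda_j^*\cos p_j\ge0$ that depends only on $\rho$.*

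*(ii) Every weak limit of $S_\tau$ has the form $dp/P+\nu$, where $\nu$ is supported on $\{P=0\}$ and has total mass $m=1-\int dp/P$. Moreover,*
$$\lim_{M\to\infty}\lim_{\tau}\int(f-M)_+\frac{d\omega}{2\pi}=m .$$

*(iii) If $m>0$, then $\lambda_j^*\neq0$ exactly when $|\rho_j|>m$. There are at least three such $j$, and for each of them $\lambda_j^*$ has the sign of $\rho_j$.*

*Proof.* Equation (1) is the stationarity condition of the strictly convex function
$$\lambda_0-\sum_j\lambda_j\rho_j-\int\ln Q\,\frac{d\omega}{2\pi}$$
on the cone $Q\ge0$. The curve passes within $o(1)$ of each point of $\{0,\pi\}^d$, so $\lambda_0\ge(1-o(1))\sum_{j\ge1}|\lambda_j|$ on this cone. Since $\max|\rho_j|<1$, the linear part is eventually at least a fixed positive multiple of $|\lambda|$, and a minimizer exists. If its $Q$ had a zero, then $\int d\omega/Q=\infty$ and increasing $\lambda_0$ would lower the function. Hence the minimizer solves (1). Integrating $Qf=1$ gives $\lambda_0-\sum_j\lambda_j\rho_j=1$, so the multipliers stay bounded.

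Let $(P,S)$ be a subsequential limit. Then $P\ge0$, $P\not\equiv0$, and equidistribution gives $P\,dS=dp$. Thus $S=dp/P+\nu$ with $\nu$ supported on $\{P=0\}$. Let $(P',S')$ be any pair of this form with the same integrals of $1,\cos p_1,\dots,\cos p_d$. Then $\int P'dS=\int P\,dS'=1$, so
$$\int(P'/P+P/P')\,dp\le2,$$
which forces $P=P'$. This proves (i) and the first part of (ii). The second part follows by applying equidistribution to $\min(f,M)=1/\max(Q,1/M)$.

If $m>0$, then $P$ has a zero, so $P=\sum_j|\lambda_j^*|(1-\operatorname{sgn}\lambda_j^*\cos p_j)$. Integrability of $1/P$ requires three nonzero terms. If $\lambda_j^*\ne0$, then
$$\operatorname{sgn}(\lambda_j^*)\,\rho_j=m+\int\frac{\operatorname{sgn}(\lambda_j^*)\cos p_j}{P}\,dp>m,$$
because $1/P$ is strictly increasing in the numerator. If $\lambda_j^*=0$, then $\rho_j=\int\cos p_j\,d\nu\in[-m,m]$. ∎

When $m=0$, and in particular whenever $d\le2$, no set of frequencies of vanishing length retains any mass.

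When $m>0$, we call a lag *strong* if $|\rho_j|>m$ and *weak* otherwise. We list the strong lags first, as $\sigma=(\tau_1,\dots,\tau_r)$, and put $k=d-r$. For $j\le r$ let $\alpha_j=|\lambda_j^*|$, and let $s_j=0$ if $\rho_j>0$ and $s_j=1$ otherwise. We define $q(\omega)\in(-\pi,\pi]^r$, a norm and a constant $D$ by

$$q(\omega)\equiv\omega\sigma-\pi s\pmod{2\pi},\qquad\|q\|^2=\sum_{j\le r}\alpha_jq_j^2,\qquad D=\|\sigma\|^2 .$$

The condensate lives where $q(\omega)$ is small.

As a simple example, suppose that $|\rho_1|=\dots=|\rho_r|=\bar\rho>\rho_c(r)$, where $\rho_c(r)$ is the return probability of simple random walk on $\mathbb Z^r$. Take $\alpha_j=1/(r(1-\bar\rho))$ for $j\le r$ and $\lambda_j^*=0$ otherwise. Then $\int dp/P=(1-\bar\rho)/(1-\rho_c(r))$, and the first $r$ constraints hold with

$$m=\frac{\bar\rho-\rho_c(r)}{1-\rho_c(r)}.$$

Further constraints with $|\rho_j|\le m$ can be met by the choice of $\nu$. By the uniqueness proved above, this is the solution. Since $\rho_c(3)=0.3405\ldots$ [18], three autocorrelations of modulus $1/2$ give $m=0.2418\ldots$

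The constraints themselves never require long memory. Choose nonnegative even trigonometric polynomials $F_j$ with mean $1$ and first cosine moment $\rho_j$, for instance by mixing a constant with a Fejér kernel centred at $0$ or $\pi$. Along a non-resonant sequence, the spectrum $\prod_jF_j(\tau_j\omega)$ eventually satisfies (1) exactly. It is uniformly bounded, and it belongs to a moving average of order $O(\max_j\tau_j)$.

## III. The first case: three positive autocorrelations

We begin with $d=3$, all $\rho_j>0$ and $m>0$, so that all three lags are strong. Let $N=\max_j\tau_j$, so that $D\asymp N^2$. We measure the shortest relation by

$$\ell=\min_{n\ne0,\ n\cdot\tau=0}\big(\alpha_2\alpha_3n_1^2+\alpha_1\alpha_3n_2^2+\alpha_1\alpha_2n_3^2\big)^{1/2},$$

and define the correlation time by $1/\xi=-\limsup_{t\to\infty}t^{-1}\ln|C(t)|$.

**Theorem 2.** *In this setting, take a non-resonant sequence with $\gcd(\tau_1,\tau_2,\tau_3)=1$ and $\ln N/(\pi\ell)\to\kappa\in[0,\infty]$. The mass of $\{|\omega|\le1/N\}$ tends to $(m-\kappa)_+$, and*

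$$\xi\sim(m-\kappa)D\quad\text{if }\kappa<m,\qquad\qquad\xi=N^{1+m/\kappa+o(1)}\quad\text{if }\kappa\ge m.$$

Lags $(1,M,M^2)$ have $\kappa=0$, so the whole condensate becomes a slowly varying trend. Lags $(1,M,N)$ with $M$ proportional to $\ln N$ realize every $\kappa\in(0,\infty)$, and hence every exponent in $(1,2]$.

*Proof.* Put $b=Q(0)$, which is positive and tends to $0$, and put $w=(2Db)^{-1/2}$. The number $1/\xi$ is the distance from the real axis to the nearest complex zero of $Q$. The $\lambda_j$ are eventually positive and $|\cos(u+iv)|\le\cosh v$, so a nearest zero is purely imaginary. Hence $\sum_j\lambda_j(\cosh(\tau_j/\xi)-1)=b$, which gives

$$\xi\sim\sqrt{D/2b}=Dw.\tag{2}$$

We now use the Euclidean structure given by $\|\cdot\|$. Let $\mathcal L$ be the projection of $2\pi\mathbb Z^3$ on the plane orthogonal to $\tau$. Since $\tau$ is primitive, the curve $q(\omega)$ crosses a small ball $\|q\|\le\varepsilon$ in parallel segments, one for each $y\in\mathcal L$ with $\|y\|\le\varepsilon$. It does so at speed $\sqrt D$.

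In this ball $Q=(1+O(\varepsilon^2)+o(1))(b+\|q\|^2/2)$. Up to the same factor, the segment $y$ has mass

$$\frac1{\pi\sqrt D}\int_{u^2+\|y\|^2\le\varepsilon^2}\frac{du}{2b+\|y\|^2+u^2}=\frac{(2b+\|y\|^2)^{-1/2}+O(1/\varepsilon)}{\sqrt D}.\tag{3}$$

Let $n$ be the relation attaining $\ell$, and let $A=\alpha_1\alpha_2\alpha_3$. The lattice $\mathcal L$ has covolume $4\pi^2\sqrt{A/D}$, and $y\mapsto n\cdot y$ maps it onto $2\pi\mathbb Z$. It therefore consists of parallel rows. The distance between rows and the spacing within a row are

$$h_\perp=2\pi\sqrt A/\ell,\qquad h_\parallel=2\pi\ell/\sqrt D .$$

Minkowski's theorem, applied to the lattice of relations, gives $\ell=O(\sqrt N)$. Thus $h_\parallel=O(h_\perp)$, and $h_\perp\to0$.

The $h_\parallel\times h_\perp$ rectangles centred at the points of $\mathcal L$ tile the plane and have area of order $1/N$. So there are $O(\varepsilon^2N)$ segments, and the error terms in (3) sum to $O(\varepsilon)$. If $y$ lies off the central row, every point of its rectangle has norm $O(\|y\|)$. Those $y$ contribute at most a constant times $\int_{\|y\|\le2\varepsilon}d^2y/\|y\|=O(\varepsilon)$. The central row contributes

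$$w+\frac2{\sqrt D}\sum_{1\le i\le\varepsilon/h_\parallel}(2b+h_\parallel^2i^2)^{-1/2}=w+\frac1{\pi\ell}\Big[\ln\frac{\varepsilon}{\max(h_\parallel,\sqrt b)}+O(1)\Big].$$

The total mass is $1$, so $w=O(1)$. Hence $\sqrt b\gtrsim1/N$ and $\sqrt b\le\max(h_\parallel,\sqrt b)\lesssim\ell\sqrt b$. Also $b^{-1/2}\asymp wN$. By Proposition 1, the mass of the ball tends to $m+O(\varepsilon)$. Letting $\varepsilon\to0$ after the limit in $\tau$, we obtain

$$m=w+\frac{\ln(wN)}{\pi\ell}+o(1).\tag{4}$$

If $w\to w^*>0$ along a subsequence, (4) gives $w^*=m-\kappa$. If $w\to0$, it gives $m\le\kappa$ and $\ln(wN)/\ln N\to m/\kappa$. Thus $w\to(m-\kappa)_+$, and (2) yields the claims on $\xi$.

Finally, the segment $y=0$ has mass $(1+O(\varepsilon^2))w+o(1)$. On the rest of $\{|\omega|\le1/N\}$ we have $Q\gtrsim\varepsilon^2$, so that part has vanishing mass. ∎

## IV. More general constraints

Zero frequency can no longer hold the whole condensate if a strong autocorrelation is negative, or if a weak one is smaller than $m$. We now show what replaces it.

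**Theorem 3.** *Assume that $m>0$ and that $|\rho_j|\ne m$ for all $j$. Draw $\tau$ uniformly from $\{1,\dots,N\}^d$, conditioned on $\gcd(\tau_1,\dots,\tau_r)=1$. Let $\Omega_1,\dots,\Omega_{k+1}\in[0,\pi]$ be the positions of the $k+1$ highest local maxima of $f$, ordered by increasing $\|q(\Omega_i)\|$. Put $g_i=1$ if $\Omega_i\in\{0,\pi\}$ and $g_i=2$ otherwise, and set*

$$W_i=g_i\sqrt{f(\Omega_i)/(2D)},\qquad\xi_i=DW_i/g_i .$$

*These quantities are defined with probability tending to $1$, and the following hold as $N\to\infty$.*

*(a) If $t_N/N\to\infty$, then in probability*
$$\sup_{t\ge t_N}\Big|C(t)-\sum_{i=1}^{k+1}W_i\cos(\Omega_it)\,e^{-t/\xi_i}\Big|\to0 .$$

*(b) The vector $(W_i,\Omega_i)_i$ converges in law. In the limit, almost surely, the $W_i$ are positive and sum to $m$, and the $\Omega_i$ are distinct. Each of $\Omega_2,\dots,\Omega_{k+1}$ is uniform on $[0,\pi]$. So is $\Omega_1$, apart from a possible atom at $0$ or $\pi$.*

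*(c) Let $k=0$. If all $\rho_j$ are positive, then $\Omega_1=0$ with probability tending to $1$. Otherwise the limit law of $\Omega_1$ has an atom of size $1/(2^d-1)$ at $\pi$, and the rest of it is uniform.*

The proof also identifies the limiting weights. They solve the random linear program (9) below.

### A. The candidate frequencies

For $w\in\mathbb R^r$ with $w_1>0$, let $K(w)\in SL_r(\mathbb R)$ have first column $w$ and $j$-th column $w_1^{-1/(r-1)}e_j$ for $j\ge2$. Since $\sigma$ is primitive, it is the first column of some $\gamma\in SL_r(\mathbb Z)$, and

$$\gamma=K(\sigma)\begin{pmatrix}1&a^{\mathrm T}\\0&B\end{pmatrix},\qquad a\in\mathbb R^{r-1},\quad B\in SL_{r-1}(\mathbb R).\tag{5}$$

Fix a fundamental domain $\mathcal F$ for $SL_{r-1}(\mathbb R)/SL_{r-1}(\mathbb Z)$ whose boundary has measure zero. Exactly $2^{r-1}$ choices of $\gamma$ have $B\in\mathcal F$ and $a\in[0,2)^{r-1}$, and we pick one at random. We put $v=\sigma/N$, and $\phi_j=\pi\tau_ja\in\mathbb T^{r-1}$ for each weak lag.

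**Lemma 4.** *The variables $v$, $a$, $B$, $\gamma\bmod2$, and $\phi_j$, $\tau_j\bmod2$ for $j>r$, converge jointly in law to independent variables. Each limit is uniform on its range, with respect to Haar measure in the case of $B$.*

The proof is in the Appendix.

Each fixed $n\ne0$ is a relation with probability $O(1/N)$. By Skorokhod's representation theorem we may therefore assume that, almost surely, the lags are non-resonant and the variables of Lemma 4 converge. We fix such a realization and denote the limits by the same letters. Implied constants may depend on the realization.

Let $(\theta_0,\theta')\in\{0,1\}\times\{0,1\}^{r-1}$ be $\gamma^{-1}s\bmod2$, which is eventually constant. Define

$$\eta=\tau_1^{-1/(r-1)},\qquad\mathcal Z=\theta'+2\mathbb Z^{r-1},\qquad\omega_z=\pi(\theta_0+a\cdot z)\quad(z\in\mathcal Z).$$

By (5), $\gamma(z_0,z)=(z_0+a\cdot z)\sigma+\eta(0,Bz)$. For any $\omega$, the integer vector $(\omega\sigma-q(\omega))/\pi$ is congruent to $s$ modulo $2$. It therefore equals $\gamma(z_0,z)$ with $z\in\mathcal Z$, and shifting $\omega$ by a multiple of $2\pi$ makes $z_0=\theta_0$. Every frequency thus has a unique representation

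$$\omega\equiv\omega_z+\eta u/N\pmod{2\pi},\qquad q(\omega)=\eta\,[\,uv-\pi(0,Bz)\,],\tag{6}$$

with $z\in\mathcal Z$ and $u\in\mathbb R$. Since $v_1>0$ and $B$ is invertible, $\|q\|^2\asymp\eta^2(u^2+|z|^2)$.

Using the limiting variables, we give each $z$ an *energy* and a *mark*:

$$E(z)=\tfrac12\min_u\|uv-\pi(0,Bz)\|^2,\qquad c(z)=\big((-1)^{\theta_0\tau_j}\cos(\phi_j\cdot z)\big)_{j>r}\in[-1,1]^k .$$

The mark is the limit of $(\cos\tau_j\omega_z)_{j>r}$. Both depend only on the *class* $\{z,-z\}$. We also put $\bar c=(\rho_j/m)_{j>r}$, which is an interior point of the cube.

Almost surely, three properties hold.

- **(G1)** The marks are dense in $[-1,1]^k$.
- **(G2)** For any $k+2$ distinct classes, the vectors $(1,E(z),c(z))$ are linearly independent.
- **(G3)** The vector $(1,\bar c)$ is not in the span of $k$ vectors of the form $(1,c(z))$.

Property (G1) is Kronecker's theorem.

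For (G2), note that $E$ ranges over all positive definite forms of a given determinant as $B$ ranges over $SL_{r-1}(\mathbb R)$. If $z'\ne\pm z$, then $E(z)-E(z')$ is a nonzero analytic function of $B$. So distinct classes almost surely have distinct energies, and the first two columns of the matrix in (G2) are linearly independent. The functions $\phi\mapsto\cos(\phi\cdot z)$ of distinct classes are linearly independent and analytic. Each further column, which has its own independent $\phi_j$, therefore almost surely avoids the span of the previous ones.

For (G3), apply the same argument to the $k\times k$ matrix with entries $c_j(z_i)-\bar c_j$. The functions $\pm\cos(\phi\cdot z_i)-\bar c_j$ are linearly independent even if some $z_i=0$, because $|\bar c_j|<1$. This matrix is thus almost surely invertible, which implies (G3).

### B. The size of the weak multipliers

Integrating over $u$ in (6), and using $r\ge3$ and $N\eta^{r-1}\asymp1$, we find

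$$\int_{\|q\|\le\varepsilon}\frac{d\omega}{\eta^2+\|q\|^2}\lesssim\frac1{N\eta}\sum_{|z|\lesssim\varepsilon/\eta}\frac1{1+|z|}\lesssim(\eta+\varepsilon)^{r-2}.\tag{7}$$

For large $N$ we can write $Q=Q_0+R$, where

$$Q_0=\sum_{j\le r}|\lambda_j|(1-\cos q_j)\asymp\|q\|^2,\qquad R=b-\sum_{j>r}\lambda_j\cos\tau_j\omega ,$$

and $b=\lambda_0-\sum_{j\le r}|\lambda_j|$ may have either sign. We claim that

$$\delta:=|b|+\sum_{j>r}|\lambda_j|=O(\eta^2).$$

Suppose instead that $\delta/\eta^2\to\infty$ along a subsequence. View $R/\delta$ as an affine function of the weak cosines. Along a further subsequence it converges to an affine function $R^*\not\equiv0$, and $S_\tau\to dp/P+\nu$.

For fixed $z$ we have $Q(\omega_z)>0$ and $Q_0(\omega_z)=O(\eta^2)$, so $R^*(c(z))\ge0$. By (G1), $R^*\ge0$ on the cube, and hence $R^*(\bar c)>0$. Since $\int\cos p_j\,d\nu=\rho_j$ for weak $j$, we have $\int R^*d\nu=mR^*(\bar c)$.

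It follows that the open set $\{\|q\|<\varepsilon,\ R^*>R^*(\bar c)/2\}$ of the torus has a positive $\nu$-measure that does not depend on $\varepsilon$. On this set, eventually, $R\ge\eta^2$. By (7) its $S_\tau$-measure is $O((\eta+\varepsilon)^{r-2})$. For small $\varepsilon$ this contradicts weak convergence, and the claim follows.

### C. The shape of the peaks

Pass to a subsequence along which $b/\eta^2\to\beta_0$ and $(\lambda_j/\eta^2)_{j>r}\to\beta$. For each $z$, uniformly for bounded $u$,

$$\eta^{-2}Q(\omega_z+\eta u/N)\to\beta_0-\beta\cdot c(z)+\tfrac12\|uv-\pi(0,Bz)\|^2 .$$

Since $Q>0$, this gives

$$\Delta(z):=E(z)+\beta_0-\beta\cdot c(z)\ge0\qquad\text{for all }z\in\mathcal Z.\tag{8}$$

Consider the finitely many windows $I_z=\{\omega_z+\eta u/N:|u|\le M_2\}$ with $|z|\le M_1$. They are eventually disjoint, by the uniqueness in (6). Since $\delta=O(\eta^2)$, we can choose $M_1$ and then $M_2$ so large that $Q\gtrsim\eta^2+\|q\|^2$ outside the windows. We also take $M_2$ large enough that, for each of these $z$, the minimum defining $E(z)$ is attained at some $|u|<M_2$.

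*Inside a window* we have $Q''=(1+o(1))D$ uniformly. So $Q$ has a single minimum $\mu_z$ there, at a point $\tilde\omega_z$ whose distance from the endpoints is $\gtrsim\eta/N$. Moreover $\mu_z/\eta^2\to\Delta(z)$, and

$$f(\omega)=\frac{1+o(1)}{\mu_z+\frac D2(\omega-\tilde\omega_z)^2}\qquad(\omega\in I_z).$$

On the real line this Lorentzian has mass $w_z=(2D\mu_z)^{-1/2}$, of which only $O(1/(N\eta))=o(1)$ lies outside $I_z$. Hence $w_z=O(1)$. Uniformly in $t$, the window contributes

$$w_z\cos(\tilde\omega_zt)\,e^{-|t|/(Dw_z)}+o(1)$$

to $C(t)$. Since $Q$ is even, $w_{-z}=w_z$ and $\tilde\omega_{-z}\equiv-\tilde\omega_z$. If $0\in\mathcal Z$, then $\tilde\omega_0=\pi\theta_0$.

*Outside the windows*, (7) bounds the mass of $\{\|q\|\le\varepsilon\}$ by $O((\eta+\varepsilon)^{r-2})$. On $\{\|q\|\ge\varepsilon/2\}$ we have $f-1/P(\omega\tau)\to0$ uniformly. So this part of $f$ is approximated in $L^1$, to any prescribed accuracy for large $N$, by a fixed continuous function of $\omega\tau$, namely $1/P$ times a cutoff.

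This has two consequences. First, the image of this part on the torus converges to $dp/P$, so the windows carry exactly the condensate. Second, the continuous function can be replaced by a fixed trigonometric polynomial in $\omega\tau$, whose degree in $\omega$ is $O(N)$. So this part contributes $o(1)$ to $C(t)$, uniformly for $t\ge t_N$.

### D. The selection of the lines

Along a further subsequence all the $w_z$ converge. Let $W(z)$ be the limiting total weight of the class of $z$, with $W(z)=0$ for $|z|>M_1$. As the windows carry the condensate, $W$ is feasible for the following problem over finitely supported weights on classes:

$$\text{minimize }\sum W(z)E(z)\quad\text{subject to}\quad W\ge0,\quad\sum W(z)\,(1,c(z))=m\,(1,\bar c).\tag{9}$$

If $W(z)>0$, then $\mu_z\asymp N^{-2}=o(\eta^2)$, so $\Delta(z)=0$. By (G2), $\Delta$ vanishes on at most $k+1$ classes. By (G3), $W$ charges at least $k+1$ classes. So $W$ charges exactly the $k+1$ zeros of $\Delta$. Their vectors $(1,c(z))$ are linearly independent, again by (G3).

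For any feasible $W'$, the objective in (9) equals $\sum W'(z)\Delta(z)$ plus a constant. By (8), $W$ is optimal, and every optimal $W'$ is supported on the zeros of $\Delta$. Linear independence then gives $W'=W$. Thus $W$ is the unique solution of (9), and it does not depend on the subsequences.

The selected peaks have height $1/\mu_z\asymp N^2$, while $f=o(N^2)$ outside their windows. They are therefore the peaks named in the theorem. Since $\|q(\tilde\omega_z)\|^2/(2\eta^2)\to E(z)$, their classes $z_1,\dots,z_{k+1}$ are ordered by energy. In particular, only $z_1$ can be $0$.

The program (9) does not involve $a$, which is uniform on $[0,2)^{r-1}$ and independent of the other limiting variables. Given those variables, $\pi(\theta_0+a\cdot z_i)$ is uniform modulo $2\pi$ whenever $z_i\ne0$. Distinct classes almost surely give distinct frequencies in $[0,\pi]$. Hence $g_i$ is eventually the size of the class of $z_i$, and $W_i\to W(z_i)$. This proves (b). Summing the contributions to $C(t)$ found in Section IV C proves (a).

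If $k=0$, the program selects the class of least energy. This is $z=0$ exactly when $\theta'=0$. If $s=0$, then $(\theta_0,\theta')=0$ and the frequency is $0$. If $s\ne0$, then $(\theta_0,\theta')$ is uniform among the $2^d-1$ nonzero vectors modulo $2$. Only $(1,0)$ has $\theta'=0$, and it gives the frequency $\pi$. This proves (c) and completes the proof of Theorem 3. ∎

### E. Examples and forecasts

Let $\zeta_t$ be Gaussian white noise and $L$ the lag operator. We take as data generating processes
$$Y^\pm=8^{-1/2}(1\pm L^{\tau_1})(1\pm L^{\tau_2})(1\pm L^{\tau_3})\,\zeta .$$
In the absence of short relations, their autocorrelations are $\pm1/2$ at these three lags and $0$ at any further constrained lag. Table I lists what Maximum Entropy makes of them.

| Process | Constrained autocorrelations | $m$ | Lines | Limiting frequencies |
|---|---|---|---|---|
| $Y^\pm$ | $\pm\frac12,\pm\frac12$ | $0$ | none | none |
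| $Y^+$ | $\frac12,\frac12,\frac12$ | $0.2418$ | $1$ | $0$ |
| $Y^-$ | $-\frac12,-\frac12,-\frac12$ | $0.2418$ | $1$ | $\pi$ with probability $1/7$, otherwise uniform |
| $Y^\pm$ | the three above and $k$ zeros | $0.2418$ | $k+1$ | at least $k$ are uniform |

**Table I.** Spectral lines of the fitted ensemble, for random lags as in Theorem 3 and $N\to\infty$.

The lines also affect forecasts. In the setting of Theorem 3, take $n=\lfloor N^{3/2}\rfloor$ and a horizon $0<h=o(N^2)$, and predict $x_h$ by

$$\hat x_h=\sum_{i=1}^{k+1}\frac{g_i}n\sum_{t=0}^{n-1}\cos\big(\Omega_i(h+t)\big)\,x_{-t}.$$

Apply (a) with $t_N=N^{5/4}$ to the variance of $\hat x_h$ and to its covariance with $x_h$. Time differences below $t_N$ account for a vanishing fraction of the terms, the damping factors tend to $1$, and distinct frequencies are asymptotically orthogonal. Both quantities therefore tend to $m$, and the mean square error within the ensemble tends to $1-m$.

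An ensemble fitted to $Y^\pm$ thus asserts that 24% of the variance can be predicted at any horizon $h=o(N^2)$. The true process is independent of its past after $3N$ steps.

## V. Conclusions

We have shown that the correspondence of Ref. [5] reaches the ordered phase of the Spherical Model once three non-resonant lags are constrained strongly enough. For random lags, under the assumptions of Theorem 3, the ordered part of the series is a finite sum of long-lived spectral lines. Their number and total weight are fixed by the measured autocorrelations. Their frequencies are selected by Diophantine approximation of the lags, and need not reflect any periodicity in the data.

We have not determined the line structure when some $|\rho_j|=m$, when the strong lags share a factor, or when short relations persist. Our results also concern only quadratic Hamiltonians and infinitely long series. It would be interesting to know what becomes of the lines under the quartic constraints of Ref. [5], and when $T$ is comparable with $N^2$.

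## References

[1] E. T. Jaynes, Phys. Rev. **106**, 620 (1957).

[2] H. C. Nguyen, R. Zecchina and J. Berg, Adv. Phys. **66**, 197 (2017).

[3] J. P. Burg, *Maximum Entropy Spectral Analysis*, Ph.D. thesis, Stanford University (1975).

[4] N. Rozario and A. Papoulis, IEEE Trans. Inf. Theory **33**, 889 (1987).

[5] R. Marcaccioli and G. Livan, *Correspondence between temporal correlations in time series, inverse problems, and the Spherical Model*, arXiv:2003.12818 (2020).

[6] T. H. Berlin and M. Kac, Phys. Rev. **86**, 821 (1952).

[7] S. W. Lang and J. H. McClellan, IEEE Trans. Acoust. Speech Signal Process. **30**, 880 (1982).

[8] J. M. Borwein and A. S. Lewis, SIAM J. Optim. **3**, 248 (1993).

[9] A. Ringh, J. Karlsson and A. Lindquist, SIAM J. Control Optim. **54**, 1950 (2016).

[10] P. F. Fougere, E. J. Zawalick and H. R. Radoski, Phys. Earth Planet. Inter. **12**, 201 (1976).

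[11] M. N. Barber and M. E. Fisher, Ann. Phys. **77**, 1 (1973).

[12] M. E. Fisher and V. Privman, Commun. Math. Phys. **103**, 527 (1986).

[13] M. van den Berg, J. T. Lewis and J. V. Pulé, Helv. Phys. Acta **59**, 1271 (1986).

[14] M. Beau and V. A. Zagrebnov, Condens. Matter Phys. **13**, 23003 (2010).

[15] J. Marklof, Invent. Math. **181**, 179 (2010).

[16] J. Marklof and A. Strömbergsson, Combinatorica **33**, 429 (2013).

[17] B. Heersink, Ergodic Theory Dynam. Systems **41**, 471 (2021).

[18] G. N. Watson, Q. J. Math. **10**, 266 (1939).

[19] C. L. Siegel, Ann. Math. **46**, 340 (1945).

[20] A. Eskin and C. McMullen, Duke Math. J. **71**, 181 (1993).

[21] J. Marklof and A. Strömbergsson, Ann. Math. **172**, 1949 (2010), Section 5.

## Appendix: Proof of Lemma 4

We follow the thickening argument of [15]. Let $G=SL_r(\mathbb R)$, and let $G_1$ be the stabilizer of $e_1$, with coordinates $(a,B)$ as in (5). Normalize its Haar measure $dh=da\,dB$ so that $\mathcal F$ has $dB$-measure $1$. In the coordinates $g=K(w)h$, the measure $dw\,dh$ is a Haar measure of $G$. Let $\Gamma$ be the kernel of reduction modulo $2$ in $SL_r(\mathbb Z)$. Its index is $J=|SL_r(\mathbb Z/2\mathbb Z)|$.

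We use two published facts.

1. With this normalization, $SL_r(\mathbb Z)$ has covolume $\zeta(r)$ [19]. So $\Gamma$ has covolume $J\zeta(r)$.

2. Expanding horospheres equidistribute [20,21]. If $F$ is bounded and continuous on $\Gamma\backslash G$ with mean $\bar F$, and $\psi\in C_c(\mathbb R^{r-1})$, then
$$\int\psi(y)\,F\big(K(t,ty)\big)\,dy\to\bar F\int\psi\qquad(t\to\infty).$$

Integrating the second fact over the first coordinate gives, for $\psi\in C_c((0,\infty)\times\mathbb R^{r-1})$,

$$N^{-r}\int\psi(w/N)\,F(K(w))\,dw\to\bar F\int\psi.\tag{A1}$$

Take $\varphi\in C_c(G_1)$, and a continuous probability density $\chi$ on $\mathbb R^r$ supported close to $e_1$. Define $\Phi\in C_c(G)$ by $\Phi(h^{-1}K(u))=\varphi(h)\chi(u)$, and $\Phi=0$ elsewhere. The matrices $K(u)$ form a group, and inversion in this group has Jacobian of modulus $1$ at $u=e_1$. Hence $\int_G\Phi\to\int\varphi$ as the support of $\chi$ shrinks.

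Fix a residue class $\gamma_0$ modulo $2$ and put $F(g)=\sum_{\gamma\equiv\gamma_0}\Phi(\gamma^{-1}g)$. This function is $\Gamma$-invariant, with mean $\int_G\Phi/(J\zeta(r))$. Writing $\gamma=K(\sigma)h$, we have
$$\Phi(\gamma^{-1}K(w))=\varphi(h)\,\chi(K(\sigma)^{-1}w),$$
and matrices with $\sigma_1\le0$ do not contribute. Since $\det K(\sigma)=1$, the left side of (A1) equals

$$N^{-r}\sum_{\gamma\equiv\gamma_0}\varphi(h)\int\chi(u)\,\psi\big(K(\sigma)u/N\big)\,du .$$

Here $K(\sigma)u/N=u_1\sigma/N+O(1/N)$. We let $N\to\infty$ and then shrink the support of $\chi$. Uniform continuity of $\psi$ gives

$$N^{-r}\sum_{\gamma\equiv\gamma_0}\psi(\sigma/N)\,\varphi(a,B)\to\frac{\int\psi\int\varphi}{J\zeta(r)}.\tag{A2}$$

The error in this step is controlled because only $O(N^r)$ terms contribute, as (A1) shows when applied to larger nonnegative test functions.

The number of matrices $\gamma$ from which we sample is $(1+o(1))\,2^{r-1}N^r/\zeta(r)$. This matches the total mass that (A2), summed over $\gamma_0$, assigns to the interior of $[0,1]^r\times[0,2)^{r-1}\times\mathcal F$. So no mass escapes, and $(v,a,B,\gamma\bmod2)$ has the stated limit.

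Given $\gamma$, the weak lags are independent and uniform on $\{1,\dots,N\}$. The conditional Fourier coefficient of $(\phi_j,\tau_j\bmod2)$ at a nonzero $(z,l)\in\mathbb Z^{r-1}\times\{0,1\}$ has modulus

$$\Big|\frac1N\sum_{t=1}^Ne^{i\pi t(l+a\cdot z)}\Big|\le\min\Big\{1,\ \frac1{N\operatorname{dist}(l+a\cdot z,\,2\mathbb Z)}\Big\}.$$

This tends to $0$ in probability, because the limit law of $a$ has a density. These pairs are therefore asymptotically uniform, and independent of one another and of $(v,a,B,\gamma\bmod 2)$. ∎
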